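\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\tOm}{\widetilde\Omega}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\TV}{d_{TV}}
\DeclareMathOperator{\vol}{vol}

\title{Sample-Optimal Private Sampling from Mixtures of Gaussians\\ in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

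\begin{abstract}
We ask how many samples from a mixture of $k$ arbitrary Gaussians in $\R^d$ are needed to produce \emph{one} new sample, up to total variation distance $\alpha$, with $(\eps,\delta)$-differential privacy. For every fixed $d$, every $k\ge2$ and polynomially small $\delta$, we show that the answer is, up to logarithmic factors,
\[
\min\left\{\frac{k}{\alpha^2},\ \frac{(k/\alpha)^{2d/(d+1)}}{\eps^{1/(d+1)}}\right\}+\frac{k\log(1/\delta)}{\alpha\eps}.
\]
As a function of the accuracy, the cost is $\alpha^{-1}$ on the line, $\alpha^{-4/3}$ in the plane and $\alpha^{-3/2}$ in three dimensions. In comparison, learning the mixture costs $\alpha^{-2}$, and sampling from a single Gaussian costs $\mathrm{polylog}(1/\alpha)$. The first term is caused by ill-conditioned components, and we show that it disappears for spherical mixtures. The sampler corrects the bias of a coarse private estimate on convex cells of low crossing number. The lower bound combines back-projection from tomography with Markov's inequality for polynomials.
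\end{abstract}

\section{Introduction}

\textbf{Gaussian mixture models} (GMMs) are a standard description of a population made up of several subpopulations, and they are among the simplest generative models. When the data are sensitive, one can fit the model under differential privacy and then generate synthetic records from the fit. Ashtiani, Majid and Narayanan~\cite{AMN24} showed that this is possible with few samples, with no assumption on the weights, means or covariances. For $k$ univariate components and total variation error $\alpha$, they found the sample complexity to be
\[
\widetilde\Theta\left(\frac{k}{\alpha^2}+\frac{k\log(1/\delta)}{\alpha\eps}\right).
\]

Their algorithms have two stages. The first locates each component up to polynomial factors, and its cost is \emph{linear} in $1/\alpha$. The second selects an accurate hypothesis, and only this stage pays $1/\alpha^2$. Now suppose that we want a synthetic record and have no use for the model. A record only has to have the right law on average over the data, so errors of estimation may cancel. Does the cost of the first stage then suffice?

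We show that it suffices on the line, and for spherical components in any fixed dimension. For general components it fails already for two Gaussians in the plane. The true cost has an exponent that depends on the dimension, although the family is parametric.

To state the problem, let $\cG_{k,d}$ be the set of mixtures of at most $k$ Gaussians on $\R^d$ with positive definite covariances. Two datasets are \emph{neighbors} if they differ in one entry.

\begin{defn}[Differential privacy~\cite{DMNS06,DKMMN06}]
An algorithm $\cA$ is $(\eps,\delta)$-DP if $\Pr[\cA(X)\in S]\le e^\eps\Pr[\cA(X')\in S]+\delta$ for all neighbors $X,X'$ and all events $S$. It is $\eps$-DP if this holds with $\delta=0$.
\end{defn}

\begin{defn}[Sampling~\cite{RSSS21}]
For a randomized algorithm $\cA:(\R^d)^n\to\R^d$, let $\cA(P^n)$ be the law of its output on $n$ independent samples from $P$. This law includes the randomness of the samples. We call $\cA$ an \emph{$\alpha$-sampler} for a class of distributions if $\TV(\cA(P^n),P)\le\alpha$ for every $P$ in the class.
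\end{defn}

Without privacy, one sample is enough: return it. Our goal is to find the least $n$ for which $\cG_{k,d}$ has an $(\eps,\delta)$-DP $\alpha$-sampler.

\subsection{Results}

Throughout, $d\ge1$ is fixed, $\alpha,\delta\in(0,1/8]$ and $\eps\in(0,1]$. The symbols $\tO$ and $\tOm$ hide constants and powers of $\log\frac{k}{\alpha\eps}+\log\log\frac1\delta$. These constants and powers depend on $d$, and we make no claim about growing dimension. Define
\[
\Phi=\min\left\{\frac{k}{\alpha^2},\ \frac{(k/\alpha)^{2d/(d+1)}}{\eps^{1/(d+1)}}\right\}.
\]

\begin{theorem}\label{thm:upper}
For every $k$, there is an inefficient $(\eps,\delta)$-DP $\alpha$-sampler for $\cG_{k,d}$ with
\[
n=\tO\left(\Phi+\frac{k\log(1/\delta)}{\alpha\eps}\right).
\]
\end{theorem}

All previously known samplers for $\cG_{k,d}$ run a learner at accuracy $\alpha$, and so use $\tOm(k/\alpha^2)$ samples. Theorem~\ref{thm:upper} lowers the exponent of $1/\alpha$ in every dimension. For $d=1$ we have $\Phi\le k/(\alpha\sqrt\eps)$, so only the cost of locating the components remains. The same happens in every dimension if the components are round.

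\begin{theorem}\label{thm:spherical}
Mixtures of $k$ spherical Gaussians $\cN(\mu_i,\sigma_i^2I)$, with arbitrary weights, means and variances, have an inefficient $(\eps,\delta)$-DP $\alpha$-sampler with $n=\tO\big(\frac{k\log(1/\delta)}{\alpha\eps}\big)$.
\end{theorem}

Both theorems are optimal in all of $k,\alpha,\eps$ and $\delta$.

\begin{theorem}\label{thm:lower}
Let $k\ge2$ and $\delta\le(\alpha\eps/k)^8$. Every $(\eps,\delta)$-DP $\alpha$-sampler for $\cG_{k,d}$ has
\[
n=\tOm\left(\Phi+\frac{k\log(1/\delta)}{\alpha\eps}\right).
\]
The second term is necessary even if every component has identity covariance.
\end{theorem}

The best earlier lower bound in fixed dimension is $\Omega(k/(\alpha\eps))$, inherited from distributions on $k$ points~\cite{RSSS21}. We note three consequences of the new bounds, for $d\ge2$.
\begin{itemize}
\item Spherical and general mixtures are equally hard to learn in fixed dimension, up to logarithmic factors. Their private sampling costs differ polynomially.
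\item The cost of sampling grows \emph{faster than linearly} in $k$, for example as $k^{4/3}$ in the plane, until it reaches the cost of learning.
\item Once $k^{d-1}\ge\eps/\alpha^2$, one private sample is as expensive as privately learning the entire mixture.
\end{itemize}
The last comparison uses a by-product of the proof. The first two stages of our sampler form a learner that meets the lower bound of~\cite{AMN24} in every fixed dimension.

\subsection{Related work}

Private density estimation for unbounded mixtures was studied for axis-aligned components in~\cite{AAL21} and for general components in~\cite{AAL24,AMN24}. For fixed $d\ge2$, the bound of~\cite{AMN24} is $\tO\big(\frac{k}{\alpha^2}+\frac{k^{1.5}\log^{1.5}(1/\delta)}{\alpha\eps}+\frac{k^2}{\alpha}\big)$. We take from that paper the plan of beginning with a crude approximation, as well as its nets of Gaussians.

Raskhodnikova, Sivakumar, Smith and Swanberg~\cite{RSSS21} introduced private sampling. They proved that distributions on $k$ points cost $\Theta(k/(\alpha\eps))$ samples, and they sampled product distributions by clipping an unbiased estimate, as our last stage does. Single Gaussians were studied by Ghazi, Hu, Kumar and Manurangsi~\cite{GHKM23} and by Iverson, Kamath and Mouzakis~\cite{IKM25}. There the dependence on $1/\alpha$ is polylogarithmic, however ill-conditioned the covariance is. Producing many samples is studied in~\cite{CN24,ZYE26}. Recently, Afzali et al.~\cite{AAB26} turned any learner into a private sampler, which gives $\tO(k\log(1/\delta)/(\alpha^2\eps))$ samples for $\cG_{k,d}$.

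Several of our tools have precedents. Charging each data point only until it is first covered goes back to~\cite{GLMRT10,KMS21}, and turning the resulting one-sided guarantee into privacy by subsampling is due to~\cite{GKKMS24}. Our selection step is a multiplicative variant of the minimum distance estimator~\cite{Yat85} and of its private versions~\cite{BKSW19,AAK21}, which also use locally finite covers. Our cells are a randomized relative of Matou\v{s}ek's simplicial partitions~\cite{Mat92}, with duality in place of the reweighting of~\cite{CW89}. On these cells we use local polynomial density estimates (see~\cite{LS92}). The lower bound differentiates the output law in the data law, as in fingerprinting and score attacks~\cite{BUV14,CWZ23}. The conflict between privacy and small bias was studied for mean estimation in~\cite{KMRSSU23}.

\section{Technical overview and roadmap}

This section is informal. The complete proofs are in the appendices.

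\subsection{Where the exponent comes from}

Take $k=2$. Let one component be $\cN(0,I)$, and let the other have weight about $\alpha$ and be concentrated on a slab of width $\tau$. Among $n$ samples, the slab holds about $n\tau$ background points and $n\alpha$ extra points. It therefore cannot be detected when $\tau\gtrsim n\alpha^2$.

A sampler must put the extra mass on the slab nevertheless. It can do so without finding the slab, by returning a point within distance $\tau$ of a random data point. This is private only if a ball of radius $\tau$ holds about $1/\eps$ data points, that is, if $n\eps\tau^d\gtrsim1$. Every width must be handled in one of these two ways, so $n\eps(n\alpha^2)^d\gtrsim1$. Solving for $n$ gives the exponent $2d/(d+1)$.

\subsection{Overview of Theorems~\ref{thm:upper} and~\ref{thm:spherical}}

\paragraph{Crude approximation:} On the line, \cite{AMN24} locate the components from the gaps between sorted points. We replace gaps by simplices and scan a net of ellipsoids in order of increasing volume. An ellipsoid is likely to be released if it contains many disjoint data simplices of volume comparable to its own. Its points are then removed, so each point pays for only one release. An ellipsoid that removes a point of some component cannot be very thin relative to that component. If it also has smaller volume, then it is itself a crude approximation of the component.

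\paragraph{Multiplicative approximation:} We next select a mixture $H$ such that $|P-H|\le\lambda H$ pointwise, apart from an error of total mass $O(\alpha)$. The statistical cost is $k/(\alpha\lambda)$. Learning corresponds to $\lambda=\alpha$, and we will take $\lambda$ much larger.

\paragraph{Removing the bias:} To each point $y$ we attach a convex cell of $H$-mass at least $1/N$. With about $N/\eps$ fresh samples, we estimate $P(y)$ by a linear statistic that is unbiased when $P$ is a low-degree polynomial on the cell. The estimate is noisy, but only its mean affects the law of the output. One data point changes it by about $\eps H(y)$, so a draw from it is private.

A Gaussian is nearly a polynomial on every convex set that avoids a certain grid of polylogarithmically many hyperplanes. We choose the cells so that each relevant hyperplane meets cells of total mass about $N^{-1/d}$. The estimate is then biased only on a set of mass about $kN^{-1/d}$, and there its relative bias is about $\lambda$.

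\paragraph{Putting everything together:} We need $\lambda kN^{-1/d}\approx\alpha$. The last two stages thus cost $k^2/(\alpha^2N^{1/d})+N/\eps$, and the best $N$ gives the second term in $\Phi$. For spherical components we use nearest-neighbor balls as cells. A round component is an obstacle like a point, not like a hyperplane, and $N^{-1/d}$ improves to $1/N$.

\subsection{Overview of Theorem~\ref{thm:lower}}

We vary the weight of one random slab. While the slab is undetectable, the response of any algorithm to this weight is close to a polynomial of logarithmic degree. If that polynomial is accurate on an interval, Markov's inequality forces it to have the right \emph{derivative at weight zero}.

At weight zero the other samples are independent of the slab. The derivative is therefore a sum of $n$ correlations between one input $x$ and the output $y$, measured by a fixed kernel. We test the output with an oscillating function across the slab, as in filtered back-projection~\cite{Nat86}. Averaging over slabs then cancels the kernel unless $\|x-y\|\lesssim\tau$. Privacy bounds each correlation by about $\eps\tau^d$, which gives $n\eps\tau^d\gtrsim1$.

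\subsection{Roadmap}

Appendix~\ref{sec:prelim} collects standard facts. Appendices~\ref{sec:crude}, \ref{sec:select} and~\ref{sec:bias} give the three stages of the sampler. Appendix~\ref{sec:complete} constructs the cells and proves Theorems~\ref{thm:upper} and~\ref{thm:spherical}. Appendix~\ref{sec:lower} proves Theorem~\ref{thm:lower}.

\begin{thebibliography}{KMRSSU23}\small
\bibitem[AAB+26]{AAB26} M.~Afzali, H.~Ashtiani, A.~Bie, G.~Kamath, P.~Liu, A.~Mouzakis, V.~Singhal. Actually, all learnable distribution classes are privately learnable. arXiv:2610.28878.
\bibitem[AAK21]{AAK21} I.~Aden-Ali, H.~Ashtiani, G.~Kamath. On the sample complexity of privately learning unbounded high-dimensional Gaussians. ALT 2021.
\bibitem[AAL21]{AAL21} I.~Aden-Ali, H.~Ashtiani, C.~Liaw. Privately learning mixtures of axis-aligned Gaussians. NeurIPS 2021.
\bibitem[AAL24]{AAL24} M.~Afzali, H.~Ashtiani, C.~Liaw. Mixtures of Gaussians are privately learnable with a polynomial number of samples. ALT 2024.
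\bibitem[AMN24]{AMN24} H.~Ashtiani, M.~Majid, S.~Narayanan. Sample-efficient private learning of mixtures of Gaussians. NeurIPS 2024. arXiv:2411.02298.
\bibitem[BKSW19]{BKSW19} M.~Bun, G.~Kamath, T.~Steinke, Z.~S.~Wu. Private hypothesis selection. NeurIPS 2019.
\bibitem[BUV14]{BUV14} M.~Bun, J.~Ullman, S.~Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
\bibitem[CF90]{CF90} B.~Chazelle, J.~Friedman. A deterministic view of random sampling and its use in geometry. \emph{Combinatorica} 10, 1990.
\bibitem[CN24]{CN24} A.~Cheu, D.~Nayak. Differentially private multi-sampling from distributions. arXiv:2412.10512.
\bibitem[CW89]{CW89} B.~Chazelle, E.~Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. \emph{Discrete Comput. Geom.} 4, 1989.
\bibitem[CWZ23]{CWZ23} T.~T.~Cai, Y.~Wang, L.~Zhang. Score attack: a lower bound technique for optimal differentially private learning. arXiv:2303.07152.
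\bibitem[DKM+06]{DKMMN06} C.~Dwork, K.~Kenthapadi, F.~McSherry, I.~Mironov, M.~Naor. Our data, ourselves: privacy via distributed noise generation. EUROCRYPT 2006.
\bibitem[DMNS06]{DMNS06} C.~Dwork, F.~McSherry, K.~Nissim, A.~Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
\bibitem[GHKM23]{GHKM23} B.~Ghazi, X.~Hu, R.~Kumar, P.~Manurangsi. On differentially private sampling from Gaussian and product distributions. NeurIPS 2023.
\bibitem[GKK+24]{GKKMS24} B.~Ghazi, P.~Kamath, R.~Kumar, P.~Manurangsi, A.~Sealfon. Individualized privacy accounting via subsampling with applications in combinatorial optimization. ICML 2024.
\bibitem[GLM+10]{GLMRT10} A.~Gupta, K.~Ligett, F.~McSherry, A.~Roth, K.~Talwar. Differentially private combinatorial optimization. SODA 2010.
\bibitem[IKM25]{IKM25} V.~Iverson, G.~Kamath, A.~Mouzakis. Optimal differentially private sampling of unbounded Gaussians. COLT 2025.
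\bibitem[KMR+23]{KMRSSU23} G.~Kamath, A.~Mouzakis, M.~Regehr, V.~Singhal, T.~Steinke, J.~Ullman. A bias-accuracy-privacy trilemma for statistical estimation. arXiv:2301.13334.
\bibitem[KMS21]{KMS21} H.~Kaplan, Y.~Mansour, U.~Stemmer. The sparse vector technique, revisited. COLT 2021.
\bibitem[LS92]{LS92} M.~Lejeune, P.~Sarda. Smooth estimators of distribution and density functions. \emph{Comput. Statist. Data Anal.} 14, 1992.
\bibitem[Mat92]{Mat92} J.~Matou\v{s}ek. Efficient partition trees. \emph{Discrete Comput. Geom.} 8, 1992.
\bibitem[MT07]{MT07} F.~McSherry, K.~Talwar. Mechanism design via differential privacy. FOCS 2007.
\bibitem[Nat86]{Nat86} F.~Natterer. \emph{The Mathematics of Computerized Tomography}. Wiley, 1986.
\bibitem[RSSS21]{RSSS21} S.~Raskhodnikova, S.~Sivakumar, A.~Smith, M.~Swanberg. Differentially private sampling from distributions. NeurIPS 2021.
\bibitem[Sto77]{Sto77} C.~J.~Stone. Consistent nonparametric regression. \emph{Ann. Statist.} 5, 1977.
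\bibitem[Yat85]{Yat85} Y.~Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} 13, 1985.
\bibitem[ZYE26]{ZYE26} R.~Zare Moayedi, M.~H.~Yassaee, J.~B.~Ebrahimi. Optimal private Gaussian multi-sampling. arXiv:2611.30146.
\end{thebibliography}

\appendix

\section{Preliminaries}\label{sec:prelim}

The letters $C$ and $c$ denote positive constants that depend only on $d$ and may change between occurrences. We use the same letter for a distribution and its density. The \emph{standard coordinates} of $\cN(\mu,\Sigma)$ are $u=\Sigma^{-1/2}(x-\mu)$, and its \emph{ellipsoid} is $E(\mu,\Sigma)=\{\|u\|\le1\}$. A component of a mixture is \emph{heavy} if its weight is at least $\alpha/k$.

\subsection{Differential Privacy}

\begin{fact}[Exponential mechanism~\cite{MT07}]\label{fact:exp}
Suppose that $M$ candidates have scores that change by at most $s$ between neighbors. There is an $\eps$-DP algorithm that, with probability at least $1-\beta$, returns a candidate whose score exceeds the minimum by at most $\frac{2s}{\eps}\log\frac M\beta$.
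\end{fact}

\begin{fact}\label{fact:dp}
Let $Y,Y'$ be the outputs of an $(\eps,\delta)$-DP algorithm on datasets that differ in $m$ entries. Then $\Pr[Y\in S]\le e^{m\eps}(\Pr[Y'\in S]+m\delta)$. If $m=1$, every bounded measurable $\phi$ satisfies
\[
\E\phi(Y)\le\E\phi(Y')+2\eps\,\E|\phi(Y')|+2\delta\|\phi\|_\infty .
\]
\end{fact}
The first statement is group privacy. The second follows by applying the definition to the level sets of $\phi_+$ and $\phi_-$ and using $e^\eps-1\le2\eps$.

\subsection{Polynomials}

Markov's inequality states that a univariate polynomial $f$ of degree at most $t$ satisfies $\sup_{[0,1]}|f'|\le2t^2\sup_{[0,1]}|f|$. We use two standard consequences.

\begin{lemma}\label{lem:poly}
Let $t\ge1$ be an integer.
\begin{enumerate}
\item For every nonempty bounded open convex $\Delta\subset\R^d$ there is a kernel $K_\Delta$ on $\R^d\times\Delta$, vanishing for $x\notin\Delta$, such that $|K_\Delta(x,y)|\le4(4t^2)^d/\vol\Delta$ and $\int K_\Delta(x,y)f(x)\,dx=f(y)$ for all polynomials $f$ of degree at most $t$.
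\item If $f(u)=\sum_ja_ju^j$ is a polynomial of any degree with $|a_j|\le2^{-j}$ for $j\ge2$, then $|a_1|\le16t^4\big(\int_0^1|f|+2^{-t}\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f$ have degree at most $t$, and let $|f|$ attain its maximum $s$ over $\overline\Delta$ at $x_0$. Apply Markov's inequality on each segment from $x_0$ to a point of $\Delta$. This gives $|f|\ge s/2$ on $x_0+(\Delta-x_0)/(4t^2)$, a subset of $\Delta$ of volume $(4t^2)^{-d}\vol\Delta$.

For part 1, take an orthonormal basis $(\phi_a)$ in $L^2(\Delta)$ of the polynomials of degree at most $t$, and put $K_\Delta(x,y)=\one_\Delta(x)\sum_a\phi_a(x)\phi_a(y)$. Then $K_\Delta(y,y)=\sup_ff(y)^2/\int_\Delta f^2\le4(4t^2)^d/\vol\Delta$. Cauchy--Schwarz extends this bound off the diagonal.

For part 2, let $g$ be the truncation of $f$ to degree $t$, so that $\int_0^1|g|\le\int_0^1|f|+2^{-t}$. The first paragraph, in dimension one, gives $\sup_{[0,1]}|g|\le8t^2\int_0^1|g|$. Now apply Markov's inequality to $a_1=g'(0)$.
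\end{proof}

\subsection{Cuttings and Nets}

A \emph{convex partition} is a finite family of disjoint open convex sets, possibly unbounded, that cover $\R^d$ up to a null set.

\begin{theorem}[Cutting lemma~\cite{CF90}; see~\cite{Mat92} for weights]\label{thm:cutting}
Let $\pi$ be a probability distribution on a finite set of hyperplanes in $\R^d$, and let $r\ge1$. There is a convex partition with at most $Cr^d$ cells such that the hyperplanes meeting any one cell have total weight at most $1/r$.
\end{theorem}

We call $E(\hat\mu,\hat\Sigma)$ an \emph{$R$-approximation} of $\cN(\mu,\Sigma)$ if $\hat\Sigma/R\preccurlyeq\Sigma\preccurlyeq R\hat\Sigma$ and $\|\hat\Sigma^{-1/2}(\mu-\hat\mu)\|\le R$.

\begin{lemma}[{\cite[Lemma D.1]{AMN24}}]\label{lem:net}
Let $R\ge1$ and $\zeta\in(0,1]$. The Gaussians of which a given ellipsoid is an $R$-approximation have a $\zeta$-net in total variation that consists of at most $(CR/\zeta)^{d(d+3)}$ Gaussians.
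\end{lemma}

\section{Crude Approximation in Fixed Dimension}\label{sec:crude}

\begin{proposition}\label{prop:crude}
There is an $(\eps,\delta)$-DP algorithm that takes $n=\lceil C\frac{k}{\alpha\eps}\log\frac{k}{\alpha\eps\delta}\rceil$ samples and returns at most $n$ ellipsoids. If the samples come from $P\in\cG_{k,d}$, then with probability at least $1-\alpha$ the list contains an $(n/\alpha)^C$-approximation of every heavy component.
\end{proposition}

\subsection{Algorithm}

\paragraph{A net of ellipsoids:} Let $2E$ be the dilation of an ellipsoid $E$ about its center. Call $E$ and $E'$ \emph{close} if $E\subset2E'$ and $E'\subset2E$. This relation is invariant under invertible affine maps. Every ellipsoid has a neighborhood, in the space of nondegenerate ellipsoids, in which any two are close. Hence a compact set of ellipsoids contains only boundedly many that are pairwise not close.

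Fix a maximal family $\cZ_0$ of ellipsoids that are pairwise not close, and let $\cZ=\{2E:E\in\cZ_0\}$. This family is countable. By maximality, every ellipsoid $E$ lies in some $Z\in\cZ$ with $\vol Z\le4^d\vol E$. Order $\cZ$ by increasing volume, breaking ties by a fixed enumeration.

Choose $c_0>0$ so that, with probability at least $c_0$, a tuple of $d+1$ independent standard Gaussian points lies in the unit ball and spans a simplex of at least $4^dc_0$ times the volume of the ball. A tuple of $d+1$ points \emph{fits} $Z$ if its convex hull $S$ satisfies $S\subset Z$ and $\vol S\ge c_0\vol Z$.

A tuple fits at most $C_0$ members of $\cZ$, for a constant $C_0\ge1$. To see this, map $S$ affinely onto a fixed simplex. The ellipsoids that contain this simplex and have at most $1/c_0$ times its volume form a compact set.

\paragraph{The scan:} Put $\gamma=\delta/(4C_0n^{d+1})$. Define $p(0)=p(1)=0$ and $p(m)=\min\{1,\gamma2^m\}$ for $m\ge2$.
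\begin{enumerate}
\item Make each data point \emph{active} independently with probability $\eps/3$.
\item Visit the members $Z$ of $\cZ$ in order. Let $m_Z$ be the largest number of disjoint tuples of active points that fit $Z$. With probability $p(m_Z)$, release $Z$ and deactivate all points in $Z$.
\end{enumerate}
At most $C_0n^{d+1}$ members of $\cZ$ are fitted by some tuple, and only these need to be visited. Each release deactivates a point, so there are at most $n$ releases.

\subsection{Analysis}

\begin{proof}[Proof of Proposition~\ref{prop:crude}]
\emph{Privacy.} First fix the initial active set $X$. The probability that the released set is exactly $O$ equals
\[
\prod_{Z\in O}p(m_Z)\prod_{Z\notin O}\big(1-p(m_Z)\big),
\]
where $m_Z$ is computed from the points of $X$ that lie in no member of $O$ preceding $Z$.

Add a point $x$. Each $m_Z$ stays the same or grows by one, so the second product does not increase. In the first product, only the factor of the first member of $O$ that contains $x$ can change. That factor at most doubles, unless its new count is $2$. The probability of ever releasing an ellipsoid of count $2$ is at most $C_0n^{d+1}\cdot4\gamma=\delta$. Thus every event $S$ satisfies
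\[
\Pr[S\mid X+x]\le2\Pr[S\mid X]+\delta .
\]

Now take neighbors that differ in entry $i$, and let $\nu$ be their common output law given that entry $i$ is not activated. On either dataset, the probability of $S$ lies between $(1-\eps/3)\nu(S)$ and $(1+\eps/3)\nu(S)+\delta$. Since $(1+\eps/3)/(1-\eps/3)\le e^\eps$, the algorithm is $(\eps,\delta)$-DP.

\emph{Accuracy.} For each heavy component $i$, fix $Z_i\in\cZ$ that contains $E(\mu_i,\Sigma_i)$ and has at most $4^d$ times its volume. Put $\sigma=\alpha/(3C_0n^{d+2})$. We claim that each of the following events fails with probability at most $\alpha/3$. In (b) and (c), lengths are measured in the standard coordinates of the component that generated $X_a$.
\begin{enumerate}
\item[(a)] For every heavy $i$, the initially active points from component $i$ contain at least $\log_2(1/\gamma)$ disjoint tuples that fit $Z_i$.
\item[(b)] Every sample $X_a$ has squared norm at most $3dn/\alpha$.
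\item[(c)] If a sample $X_a$ lies in some $Z\in\cZ$ that is fitted by a tuple not containing $X_a$, then all semi-axes of $Z$ are at least $\sigma$.
\end{enumerate}
For (a), the number of active points from component $i$ is binomial with mean at least $n\eps\alpha/(3k)$. Group these points into disjoint tuples, each of which fits $Z_i$ independently with probability at least $c_0$. Since $\log(1/\gamma)=O(\log(n/\delta))$, two Chernoff bounds and a union bound over $i$ give (a) when the constant in $n$ is large. For (b), each squared norm has mean $d$, and we take a union bound. For (c), condition on the other samples and on the component of $X_a$. There are at most $C_0n^{d+1}$ relevant ellipsoids. One that has a semi-axis shorter than $\sigma$ lies in a slab of width $2\sigma$, and so contains $X_a$ with probability at most $\sigma$. Now sum over $a$.

Assume that all three events hold, and fix a heavy $i$. If no point from component $i$ is deactivated before $Z_i$ is visited, then $Z_i$ is released by (a). In the standard coordinates of component $i$, it contains the origin and its semi-axes lie in $[1,4^d]$.

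Otherwise, some released $Z$ with $\vol Z\le\vol Z_i$ contains a sample $X_a$ from component $i$. Since $m_Z\ge2$, a tuple not containing $X_a$ fits $Z$. By (c) its semi-axes are at least $\sigma$, so by the volume bound they are at most $4^d\sigma^{1-d}$. By (b) its center has norm at most $\sqrt{3dn/\alpha}+4^d\sigma^{1-d}$. In both cases we have released an $(n/\alpha)^C$-approximation of component $i$.
\end{proof}

\section{Multiplicative Approximation via Hypothesis Selection}\label{sec:select}

\begin{proposition}\label{prop:select}
Let $\cH$ be a set of $M$ densities and let $\lambda\in(0,1/8]$. There is an $\eps$-DP algorithm on
\[
n=\left\lceil C\log\frac M\alpha\cdot\left(\frac1{\alpha\lambda}+\frac1{\alpha\eps}\right)\right\rceil
\]
samples with the following guarantee. If the samples come from a density $P$ with $\TV(P,H^*)\le2\alpha$ for some $H^*\in\cH$, then with probability at least $1-\alpha$ it returns $H\in\cH$ such that
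\begin{equation}\label{eq:mult}
\int\big(|P-H|-\lambda H\big)_+\le43\alpha .
\end{equation}
\end{proposition}

\begin{proof}
Put $\rho=1+\lambda/3$. Then $\rho^2\le1+\lambda$, $\rho^{-2}\ge1-\lambda$ and $\rho(1-\lambda/4)\ge1$. Let $P_n$ be the empirical distribution, and let $S$ range over the sets $\{H>\rho^2H'\}$ with $H,H'\in\cH$. Give $H$ the score
\[
\max_S\max\{H(S)-\rho P_n(S),\ P_n(S)-\rho H(S)\}.
\]
This score has sensitivity at most $2/n$. We select $H$ by Fact~\ref{fact:exp}.

By Bernstein's inequality, $|P_n(S)-P(S)|\le\frac\lambda4P(S)+\alpha$ except with probability $2e^{-n\alpha\lambda/9}$. With probability at least $1-\alpha/2$ this holds for all $S$. In that case $P_n(S)\le\rho P(S)+\alpha$ and $P(S)\le\rho P_n(S)+2\alpha$, so $H^*$ has score at most $6\alpha$. Except with further probability $\alpha/2$, the selected $H$ has score at most $7\alpha$.

For $S=\{H>\rho^2H^*\}$ we obtain $H(S)\le\rho P_n(S)+7\alpha\le\rho^2H^*(S)+19\alpha$. This says that $\int(H-\rho^2H^*)_+\le19\alpha$. In the same way, $\int(H^*-\rho^2H)_+\le20\alpha$. It remains to integrate the pointwise bound
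\[
\big(|P-H|-\lambda H\big)_+\le|P-H^*|+(H-\rho^2H^*)_++(H^*-\rho^2H)_+ . \qedhere
\]
\end{proof}

\section{Removing the Bias}\label{sec:bias}

In this section $H\in\cG_{k,d}$ is public and $N\ge2$. Let $L=\lceil C\log(N/\alpha)\rceil$, with $C$ large enough that $L\ge2$, that $1/L!\le\alpha$, and that a standard Gaussian has norm above $L$ with probability at most $\min\{\alpha,1/(2N)\}$.

\begin{defn}
A \emph{cell rule} assigns, measurably, to almost every $y\in\R^d$ an open convex set $\Delta(y)\ni y$ such that $H(\Delta(y))\ge1/N$ and
\begin{equation}\label{eq:overlap}
\int\frac{\one[x\in\Delta(y)]}{H(\Delta(y))}\,H(y)\,dy\le CL\qquad\text{for every }x.
\end{equation}
The \emph{core} of a Gaussian is the ball of radius $L$ about the origin in its standard coordinates. A set \emph{resolves} the Gaussian if it misses the core, or if the log-density varies by at most $1$ on it. A set resolves a mixture if it resolves each component.
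\end{defn}

\begin{proposition}\label{prop:bias}
Given $H$ and a cell rule, there is an $\eps$-DP algorithm $\cA$ on $n=\lceil CL^{4d+1}N/\eps\rceil$ samples with the following guarantee. Let $H^*\in\cG_{k,d}$, and let $P$ be a density with $\TV(P,H^*)\le2\alpha$ that satisfies \eqref{eq:mult} for some $\lambda\le1/8$. Let $B$ be the set of $y$ for which $\Delta(y)$ fails to resolve $H$ or $H^*$. Then
\[
\TV(\cA(P^n),P)\le CL^{2d+1}\big(\alpha+\lambda H(B)\big).
\]
\end{proposition}

\subsection{Algorithm}

Let $K_\Delta$ be the kernel of Lemma~\ref{lem:poly} for degree $2L$. It satisfies $|K_\Delta|\le J/\vol\Delta$ with $J=4(16L^2)^d$. Call $y$ \emph{usable} if $\Delta(y)$ resolves $H$. We will see that $\Delta(y)$ is then bounded.
\begin{enumerate}
\item Set $\hat P_X(y)=\frac1n\sum_iK_{\Delta(y)}(X_i,y)$ if $y$ is usable, and $\hat P_X(y)=H(y)$ otherwise.
\item Let $r_X(y)$ be $\hat P_X(y)/H(y)-1$, clipped to the interval $[-\frac14,\frac14]$.
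\item Return one draw from the density $Q_X=\big(1+r_X-\int r_XH\big)H$.
\end{enumerate}
For every dataset, $Q_X\ge H/2$ and $\int Q_X=1$.

\subsection{Analysis}

For a mixture $F$, let $F^{\rm tail}$ be the sum of its weighted components, each restricted to the complement of its core. Thus $\int F^{\rm tail}\le\min\{\alpha,1/(2N)\}$.

\begin{lemma}\label{lem:flat}
Suppose that $\Delta\ni y$ resolves $F$. Then on $\Delta$ we can write $F=F_1+F_2$, where $0\le F_2\le F^{\rm tail}$, $0\le F_1\le eF(y)$, and $|F_1-f|\le\alpha F(y)$ for a polynomial $f$ of degree at most $2L$. If $F_1\ne0$, then $\Delta$ is bounded.
\end{lemma}

\begin{proof}
Let $F_1$ be the sum of the weighted components whose log-density varies by at most $1$ on $\Delta$. If there is such a component, $\Delta$ is bounded. The other components have cores that miss $\Delta$, which gives the bound on $F_2$.

Each summand $g$ of $F_1$ has the form $se^{-q}$, where $s=\sup_\Delta g\le eg(y)$ and $q$ is a quadratic polynomial with values in $[0,1]$ on $\Delta$. Expanding $e^{-q}$ to order $L$ leaves an error of at most $s/(L+1)!\le g(y)/L!\le\alpha g(y)$. Now sum over $g$.
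\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
Let $y$ be usable and write $\Delta=\Delta(y)$. Lemma~\ref{lem:flat} for $H$ gives $\int_\Delta H_1\ge H(\Delta)-\frac1{2N}\ge H(\Delta)/2$. Hence $\Delta$ is bounded and $H(\Delta)\le2eH(y)\vol\Delta$. It follows that
\begin{equation}\label{eq:kernel}
\frac{|K_\Delta(x,y)|}{H(y)}\le\frac{6J\,\one_\Delta(x)}{H(\Delta)}\le6JN .
\end{equation}

\emph{Privacy.} For neighbors $X,X'$, \eqref{eq:kernel} gives $|r_X-r_{X'}|\le12JN/n$ everywhere. Therefore $|Q_X-Q_{X'}|\le(24JN/n)H\le(48JN/n)Q_{X'}\le\eps Q_{X'}$.

\emph{Bias before clipping.} Define
\[
W=|P-H^*|+\big(|P-H|-\lambda H\big)_++H^{\rm tail}+(H^*)^{\rm tail},
\qquad a(y)=\frac{\int_{\Delta(y)}W}{H(\Delta(y))}.
\]
Then $\int W\le49\alpha$. By \eqref{eq:overlap} and Fubini's theorem, $\int aH\le CL\alpha$.

Let $M(y)=\E\hat P_X(y)$. Fix a usable $y$, and put $F=H^*$ if $y\notin B$ and $F=H$ if $y\in B$. In both cases $\Delta$ resolves $F$, and in the notation of Lemma~\ref{lem:flat},
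\[
|P-F_1|\le W+\lambda\one_B(y)H\qquad\text{on }\Delta .
\]
Write $P=f+(F_1-f)+(P-F_1)$ on $\Delta$. The kernel reproduces $f$ exactly. We use $\int|K_\Delta(x,y)|\,dx\le J$ for the second summand and \eqref{eq:kernel} for the third, and obtain
\[
|M(y)-P(y)|\le(J+1)\alpha\big(H(y)+H^*(y)\big)+6J\big(a(y)+\lambda\one_B(y)\big)H(y)+W(y)+\lambda\one_B(y)H(y).
\]
If $y$ is not usable, then $y\in B$ and $M(y)=H(y)$, so the same bound holds. Integrating it gives
\begin{equation}\label{eq:mean}
\int|M-P|\le CJL\big(\alpha+\lambda H(B)\big).
\end{equation}

\emph{Bias from clipping.} Put $\xi(y)=(\hat P_X(y)-M(y))/H(y)$ and $\bar r=\E r_X$. Clipping moves a number $z$ by $(|z|-\frac14)_+$. Hence
\begin{equation}\label{eq:clip}
\big|(1+\bar r)H-M\big|\le\big(|M-H|-\tfrac18H\big)_++H\cdot\E\big(|\xi|-\tfrac18\big)_+ .
\end{equation}
The first term on the right is at most $|M-P|+W$, since $\lambda\le1/8$.

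The second term vanishes if $y$ is not usable. Otherwise $\xi(y)$ is an average of $n$ independent centered variables. By \eqref{eq:kernel} they are bounded by $12JN$, and each has variance at most
\[
\frac{36J^2P(\Delta)}{H(\Delta)^2}\le36J^2N\big(2+a(y)\big).
\]
Recall that $n\ge CJ^2NL$ with $C$ large. If $a(y)>1$, then $\E|\xi|\le(\E\xi^2)^{1/2}\le a(y)$. If $a(y)\le1$, then $\E\xi^2\le1$, and Bernstein's inequality gives $\Pr[|\xi|>\frac18]\le\alpha^2$. By Cauchy--Schwarz, $\E(|\xi|-\frac18)_+\le\alpha$ in this case. So the second term in \eqref{eq:clip} is always at most $(\alpha+a)H$.

Together with \eqref{eq:mean}, this shows that $D:=\int|(1+\bar r)H-P|\le CJL(\alpha+\lambda H(B))$. Finally $|\int\bar rH|\le D$, because $H$ and $P$ both integrate to $1$. The output has density $\E Q_X=(1+\bar r-\int\bar rH)H$, whose $L^1$ distance from $P$ is therefore at most $2D$.
\end{proof}

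\section{Completing the Upper Bounds}\label{sec:complete}

\subsection{The General Setting}

We keep the notation $H,N,L$ of Appendix~\ref{sec:bias}.

\begin{lemma}\label{lem:cells}
For every finite set $\cF$ of hyperplanes there is a random cell rule, taking finitely many values, such that every $h\in\cF$ satisfies
\[
\E\,H\{y:h\cap\Delta(y)\ne\emptyset\}\le CLN^{-1/d}.
\]
\end{lemma}

\begin{proof}
First fix a probability distribution $\pi$ on $\cF$, and put $m=\lceil\log_2N\rceil$. Let $\Pi_0=\{\R^d\}$, and for $1\le j\le m$ let $\Pi_j$ be the partition of Theorem~\ref{thm:cutting} for $r=2^j$. The \emph{level} of $y$ is the largest $j$ for which the cell of $\Pi_j$ containing $y$ has $H$-mass at least $1/N$. Let $\Delta(y)$ be that cell.

A point $x$ lies in at most one cell $\Delta$ of each partition, and the points $y$ assigned to $\Delta$ lie in $\Delta$. So each partition contributes at most $1$ to \eqref{eq:overlap}, and we have a cell rule.

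A point of level $j<m$ lies in a cell of $\Pi_{j+1}$ of mass below $1/N$. Such points have total mass at most $\min\{1,C2^{jd}/N\}\le C2^jN^{-1/d}$. The hyperplanes that meet a cell of $\Pi_j$ have weight at most $2^{-j}$. Hence
\[
\sum_h\pi(h)\,H\{y:h\cap\Delta(y)\ne\emptyset\}\le CmN^{-1/d}+2^{-m}\le\beta:=CLN^{-1/d}.
\]

Let $V\subset\R^{\cF}$ be the set of vectors $\big(H\{y:h\cap\Delta(y)\ne\emptyset\}\big)_h$ that arise from these rules as $\pi$ varies. Suppose that the convex hull of $V$ missed the orthant $\{v:v_h<2\beta\text{ for all }h\}$. A separating hyperplane would give a probability vector $\pi$ with $\langle\pi,v\rangle\ge2\beta$ for all $v\in V$, contradicting the display. So some finite convex combination of rules has all coordinates below $2\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We run three stages on disjoint batches of samples. Each is $(\eps,\delta)$-DP in its own batch for every outcome of the earlier stages, so the whole algorithm is $(\eps,\delta)$-DP.

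\emph{Stage 1.} Run Proposition~\ref{prop:crude}, adding the unit ball to the list so that it is nonempty. Let $\mathcal U$ be the union of the nets of Lemma~\ref{lem:net} for these ellipsoids, with $\zeta=\alpha/4$. Let $\cH$ be the set of mixtures of at most $k$ members of $\mathcal U$ whose weights are multiples of $1/\lceil k/\alpha\rceil$. Then $\log|\cH|=\tO(k)$.

If the stage succeeds, some $H^*\in\cH$ has $\TV(P,H^*)\le2\alpha$. Indeed, moving the weight of the light components to a heavy one costs $\alpha$. Replacing the heavy components by members of $\mathcal U$ costs at most $\alpha/2$, and so does rounding the weights.

\emph{Stage 2.} Select $H\in\cH$ by Proposition~\ref{prop:select}. With $\lambda=\alpha$, this takes $\tO(k/\alpha^2+k/(\alpha\eps))$ samples, and \eqref{eq:mult} gives $\int|P-H|\le44\alpha$. This is the learner mentioned in the introduction. If $\Phi=k/\alpha^2$, we return a draw from $H$ and stop. Otherwise we instead use
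\[
N=\max\Big\{2,\big(\eps k^2/\alpha^2\big)^{d/(d+1)}\Big\},\qquad
\lambda=\min\Big\{\frac18,\frac{\alpha N^{1/d}}{k}\Big\}.
\]

\emph{Stage 3.} To each Gaussian in $\mathcal U$ attach the hyperplanes $u_i=j/(dL)$ in its standard coordinates, for $i\le d$ and integers $|j|\le dL^2$. A convex set that meets none of these $CL^2$ hyperplanes resolves the Gaussian. It either lies outside $[-L,L]^d$, or lies in a subcube of side $1/(dL)$, on which $\|u\|^2/2$ varies by at most $1$.

Let $\cF$ be the set of all attached hyperplanes. Draw a cell rule from Lemma~\ref{lem:cells} and run Proposition~\ref{prop:bias}. The mixtures $H$ and $H^*$ have at most $2k$ components together, and they are determined before the rule is drawn. Hence $\E H(B)\le CkL^3N^{-1/d}$, and so $\lambda\,\E H(B)\le CL^3\alpha$.

Stages 1 and 2 fail with total probability at most $2\alpha$. By convexity of total variation, the output law is within $CL^{2d+4}\alpha$ of $P$, where $L=O(\log(k/\alpha))$. The number of samples is
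\[
\tO\left(\frac{k\log(1/\delta)}{\alpha\eps}+\frac{k^2}{\alpha^2N^{1/d}}+\frac N\eps\right)
=\tO\left(\frac{k\log(1/\delta)}{\alpha\eps}+\frac{(k/\alpha)^{2d/(d+1)}}{\eps^{1/(d+1)}}\right).
\]
In both cases, running the algorithm with $\alpha$ divided by a suitable polylogarithmic factor proves the theorem.
\end{proof}

\subsection{The Spherical Setting}

\begin{proof}[Proof of Theorem~\ref{thm:spherical}]
In Stage 1, replace each member of $\mathcal U$ by a spherical Gaussian within total variation $\zeta$ of it, and discard it if there is none. We still have $H^*\in\cH$ with $\TV(P,H^*)\le2\alpha$, and now all members of $\cH$ are spherical mixtures. Run Stage 2 with $\lambda=1/8$. In Stage 3, take $N=k/\alpha$ and let $\Delta(y)$ be the open ball centered at $y$ of $H$-mass $1/N$.

Stone's argument~\cite{Sto77} shows that
\begin{equation}\label{eq:stone}
H\{y:x\in\Delta(y)\}\le C/N\qquad\text{for every }x.
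\end{equation}
We recall it. Cover $\R^d$ by $C$ cones with apex $x$ and angular diameter at most $60^\circ$. If $y,y'$ lie in one cone and $\|y'-x\|\le\|y-x\|$, then $\|y'-y\|\le\|x-y\|$. So if $x\in\Delta(y)$, the part of the cone within distance $\|y-x\|$ of $x$ lies in $\Delta(y)$, and has mass at most $1/N$. These parts are nested and they cover all such $y$ in the cone. This proves \eqref{eq:stone}, and in particular \eqref{eq:overlap}.

Now fix a component of $H$ or $H^*$ and work in its standard coordinates, where the cells are still balls. If a ball of radius at most $1/(4L)$ meets the core, the log-density varies on it by at most $(L+1)/(2L)\le1$. A larger ball that meets the core contains a ball of radius $1/(4L)$ whose center has norm at most $L+1$. It therefore contains a point of a fixed $\frac1{5L}$-net of $\{\|u\|\le L+1\}$, and this net has at most $CL^{2d}$ points.

By \eqref{eq:stone}, $H(B)\le CkL^{2d}/N=CL^{2d}\alpha$. Proposition~\ref{prop:bias} then gives error $CL^{4d+1}\alpha$. Stages 2 and 3 use $\tO(k/(\alpha\eps))$ samples, and we rescale $\alpha$ as before.
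\end{proof}

\section{Lower Bound}\label{sec:lower}

In this section $k\ge2$, $\delta\le(\alpha\eps/k)^8$, and $\cA$ is an $(\eps,\delta)$-DP algorithm on $n$ samples.

\subsection{The Cost of Locating the Components}

We first show that the instance used for learners in~\cite[Theorem 1.6]{AMN24} is also hard for samplers.

\begin{proposition}\label{prop:delta}
If $\cA$ is an $\alpha$-sampler for mixtures of $k$ Gaussians with identity covariance, then $n\ge\frac{(k-1)\log(1/\delta)}{32\alpha\eps}$.
\end{proposition}

\begin{proof}
For $j\in[k-1]$ and $a\in[T]$, choose disjoint balls $S_{j,a}$ with centers $\mu_{j,a}$ such that $\cN(\mu_{j,a},I)$ gives $S_{j,a}$ mass at least $1/2$. Draw $a_1,\dots,a_{k-1}$ independently and uniformly from $[T]$. With $w=4\alpha/(k-1)$, let
\[
P=(1-4\alpha)\cN(0,I)+w\sum_j\cN(\mu_{j,a_j},I).
\]
The set $\bigcup_jS_{j,a_j}$ has $P$-mass at least $2\alpha$, so the output $Y$ lies in it with probability at least $\alpha$. Hence $\Pr[Y\in S_{j,a_j}]\ge\alpha/k$ for some fixed $j$.

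Let $m\sim\mathrm{Bin}(n,w)$ be the number of samples from component $j$, and replace these samples by $0$. The new dataset and $m$ are jointly independent of $a_j$. Group privacy therefore gives
\[
\alpha/k\le(1/T+n\delta)\,\E e^{m\eps}\le(1/T+n\delta)e^{2nw\eps}.
\]
Let $T\to\infty$. We may assume $n\le k\log(1/\delta)/(\alpha\eps)$. Since $(\alpha\eps/k)^2\ge\delta^{1/4}$ and $\log(1/\delta)\le\delta^{-1/2}$, we get $e^{2nw\eps}\ge\delta^{-1/4}$, which is the claim.
\end{proof}

\subsection{Thin Components and Test Functions}

Let $G=\cN(0,I)$ and $\tau\in(0,1/2]$. Independently draw a uniform unit vector $v$, a point $x\sim G$ and a number $g\sim\cN(0,1)$. Put $b=\langle v,x\rangle+\tau g$ and $\theta=(v,b)$. Then $b\sim\cN(0,1+\tau^2)$ is independent of $v$. The conditional law of $x$ given $\theta$ is the Gaussian
\[
G_\theta=\cN\left(\frac{bv}{1+\tau^2},\ I-\frac{vv^\top}{1+\tau^2}\right),
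\qquad\frac{G_\theta(x)}{G(x)}=\frac{\varphi_\tau(b-\langle v,x\rangle)}{\varphi_{\sqrt{1+\tau^2}}(b)},
\]
where $\varphi_\sigma$ is the density of $\cN(0,\sigma^2)$. We write $\E_0$ for expectation in this experiment, so that $\E_0G_\theta=G$. Let $\pi$ be the law of $\theta$ conditioned on $|b|\le2$, an event of probability at least $1/2$. On this event $G_\theta\le9G/\tau$.

Fix a smooth probability density $\beta$ supported in $[1,2]$, and define
\[
\psi(z)=\int\beta(s)\cos(sz)\,ds,\qquad
f_\theta(y)=\one[\|y\|\le1]\ \psi\left(\frac{\langle v,y\rangle-b}{\tau}\right).
\]
Then $\psi$ is a Schwartz function with $|\psi|\le1$ and $|\psi'|\le2$. In particular,
\begin{equation}\label{eq:far}
\|f_\theta\|_\infty\le C\tau^d\qquad\text{whenever }|b|>2.
\end{equation}

\begin{lemma}\label{lem:tests}
There is a constant $c_1\in(0,1/2]$ such that the following hold whenever $\tau\le c_1/k$.
\begin{enumerate}
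\item The kernel $\kappa(x,y)=\E_\pi[(G_\theta(x)-G(x))f_\theta(y)]$ satisfies $|\kappa(x,y)|\le3G(x)$. For every $y$,
\[
\int\kappa(x,y)\,dx=0\qquad\text{and}\qquad\int|\kappa(x,y)|\,dx\le C\tau^d .
\]
\item The number $s_0=\E_\pi\int f_\theta\,(G_\theta-G)$ is at least $c$.
\item For independent $\theta_1,\dots,\theta_{k-1}\sim\pi$, we have $\E\sup_y\sum_j|f_{\theta_j}(y)|\le C\log(1/\tau)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Part 1.} By Bayes' rule,
\[
\E_0[G_\theta(x)f_\theta(y)]=G(x)\,\E_0[f_\theta(y)\mid x]=G(x)\,\one[\|y\|\le1]\,\Psi\left(\frac{y-x}\tau\right),
\]
where
\[
\Psi(z)=\E\,\psi(\langle v,z\rangle-g)=\E_v\int\beta(s)e^{-s^2/2}\cos\langle sv,z\rangle\,ds .
\]
In polar coordinates, $\Psi$ is a constant multiple of the Fourier transform of $\omega\mapsto\beta(\|\omega\|)e^{-\|\omega\|^2/2}\|\omega\|^{1-d}$. This function is smooth and compactly supported, because $\beta$ vanishes near $0$. Hence $\Psi\in L^1(\R^d)$, and since $G$ is bounded, $\int|\E_0[G_\theta(x)f_\theta(y)]|\,dx\le C\tau^d$.

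By \eqref{eq:far}, the event $|b|>2$ contributes at most $C\tau^dG(x)$ to the expectation. So $\kappa_0(x,y)=\E_\pi[G_\theta(x)f_\theta(y)]$ also satisfies $\int|\kappa_0(x,y)|\,dx\le C\tau^d$. Both displayed claims follow from
\[
\kappa(x,y)=\kappa_0(x,y)-G(x)\int\kappa_0(x',y)\,dx'.
\]
The pointwise bound follows from $\E_\pi G_\theta\le2G$.

\emph{Part 2.} We have
\[
\E_0\int f_\theta G_\theta=\E_0f_\theta(x)=G(\|x\|\le1)\,\E\psi(g)\ge e^{-2}G(\|x\|\le1).
\]
By \eqref{eq:far}, conditioning on $|b|\le2$ lowers this by at most $C\tau^d$. Also $|\E_\pi f_\theta(y)|=|\int\kappa_0(x,y)\,dx|\le C\tau^d$ for all $y$. The claim follows when $c_1$ is small.

\emph{Part 3.} Under $\pi$, the variable $b$ is independent of $v$ and has density at most $1$. So $\E_\pi|f_\theta(y)|\le C\tau$. Since $e^z\le1+2z$ on $[0,1]$, the sum $\Sigma(y)=\sum_j|f_{\theta_j}(y)|$ satisfies $\E e^{\Sigma(y)}\le e^{Ck\tau}\le C$. This sum vanishes outside the unit ball, and inside it has Lipschitz constant at most $2k/\tau\le\tau^{-2}$. Take a $\tau^2$-net of the ball with at most $(3/\tau^2)^d$ points. Jensen's inequality gives $\E\sup\Sigma\le1+\log\big(C(3/\tau^2)^d\big)$.
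\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\cA$ be an $\alpha$-sampler for $\cG_{k,d}$. By Proposition~\ref{prop:delta}, it remains to show that $n=\tOm(\Phi)$. For a large constant $A\ge1$, to be chosen below, put
\[
t=\lceil\log_2(k/\alpha)\rceil,\qquad w=\frac{At^5\alpha}{k},\qquad\tau=72nw^2 .
\]
If $kw>1/2$, then $k/\alpha^2\le2At^5k/\alpha$, and Proposition~\ref{prop:delta} suffices. If $\tau>c_1/k$, then $n\ge c/(kw^2)=\tOm(k/\alpha^2)$. So assume $kw\le1/2$ and $\tau\le c_1/k$. Since $n\ge1$, we have $\tau\ge(\alpha/k)^2$, and hence $\log(1/\tau)\le2t$.

Independently draw $\theta_j\sim\pi$ and uniform $u_j\in[0,1]$ for $j\in[k-1]$. Define
\[
P=G+w\sum_ju_j(G_{\theta_j}-G).
\]
Then $P\in\cG_{k,d}$ and $P\ge G/2$. Let $\bar P=\cA(P^n)$, and let
\[
e(u)=\E\left[\int f_{\theta_1}\,d(\bar P-P)\ \middle|\ u_1=u\right].
\]

\paragraph{The function $e$ is small on average.} Accuracy gives, for every realization,
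\[
\sum_j\left|\int f_{\theta_j}\,d(\bar P-P)\right|\le2\alpha\sup_y\sum_j|f_{\theta_j}(y)|.
\]
The $k-1$ terms on the left have the same distribution. By part 3 of Lemma~\ref{lem:tests},
\begin{equation}\label{eq:small}
\int_0^1|e(u)|\,du\le Ct\alpha/k .
\end{equation}

\paragraph{Its coefficients decay.} Write $P=P_0+u_1w(G_{\theta_1}-G)$. The mixture $P_0\ge G/2$ is independent of $(\theta_1,u_1)$. Condition on $P_0$ and $\theta_1$, and put $h=(G_{\theta_1}-G)/P_0$. Then
\[
\int hP_0=0,\qquad\int h^2P_0\le2\int\frac{(G_{\theta_1}-G)^2}{G}\le\frac{18}{\tau}.
\]
Let $F(X)\in[-1,1]$ be the mean of $f_{\theta_1}(\cA(X))$ over the coins of $\cA$. When $u_1=u$,
\begin{equation}\label{eq:expand}
\int f_{\theta_1}\,d\bar P=\E_{X\sim P_0^n}\left[F(X)\prod_{i=1}^n\big(1+uw\,h(X_i)\big)\right].
\end{equation}
The products $\prod_{i\in S}h(X_i)$, for $S\subset[n]$, are orthogonal under $P_0^n$. By Cauchy--Schwarz, the coefficient of $u^j$ in \eqref{eq:expand} has absolute value at most
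\[
w^j\binom nj^{1/2}\left(\frac{18}\tau\right)^{j/2}\le\left(\frac{18nw^2}{\tau}\right)^{j/2}=2^{-j}.
\]
The term $\int f_{\theta_1}\,dP$ is affine in $u$. So $e$ is a polynomial whose $j$th coefficient has absolute value at most $2^{-j}$ for $j\ge2$. Part 2 of Lemma~\ref{lem:poly}, with \eqref{eq:small} and $2^{-t}\le\alpha/k$, gives $|e'(0)|\le Ct^5\alpha/k=Cw/A$. Here $C$ does not depend on $A$. By part 2 of Lemma~\ref{lem:tests}, we can therefore fix $A$ so that
\begin{equation}\label{eq:derivative}
|e'(0)|\le ws_0/2 .
\end{equation}

\paragraph{Privacy bounds the derivative.} Let $Y_{i,x}$ be the output of $\cA$ when entry $i$ equals $x$ and the other entries are drawn from $P_0$. This output is independent of $\theta_1$. Reading off the linear term of \eqref{eq:expand} and averaging over $\theta_1$ and $P_0$, we find
\[
e'(0)=w\left(\sum_{i=1}^n\int\E\,\kappa(x,Y_{i,x})\,dx-s_0\right).
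\]
For each $x$, compare $Y_{i,x}$ with $Y_{i,0}$ by Fact~\ref{fact:dp}, using $\phi=\kappa(x,\cdot)$. Then integrate over $x$. The law of $Y_{i,0}$ does not depend on $x$, so part 1 of Lemma~\ref{lem:tests} gives
\[
\int\E\,\kappa(x,Y_{i,x})\,dx\le\E\int\kappa(x,Y_{i,0})\,dx+2\eps\,\E\int|\kappa(x,Y_{i,0})|\,dx+6\delta\le C\eps\tau^d+6\delta .
\]
With \eqref{eq:derivative}, this yields $n\eps\tau^d+n\delta\ge c$.

If $n\delta\ge c/2$, then $n\ge ck/(2\alpha^2)$, because $\delta\le\alpha^2/k$. Otherwise $n\eps(72nw^2)^d\ge c/2$, and so
\[
n\ge\frac{c}{w^{2d/(d+1)}\,\eps^{1/(d+1)}}=\tOm\left(\frac{(k/\alpha)^{2d/(d+1)}}{\eps^{1/(d+1)}}\right).
\]
In every case $n=\tOm(\Phi)$. \qed

\end{document}
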